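# Testing Counterfactuals When Causal Effects Vary Across Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear causal model, experiments determine the distribution of every counterfactual. Such a model, however, supposes that each cause has the same effect on everyone. We give every individual their own intercepts and slopes, with a joint distribution restricted only by the causal diagram. We prove a necessary and sufficient graphical condition, checkable in polynomial time, for experiments to determine the joint distribution of any finite set of counterfactual variables. The condition admits many counterfactuals that are untestable nonparametrically, and a single random quadratic term removes this gain. Nevertheless, the same condition decides, in arbitrary smooth nonlinear models, whether experiments determine the average marginal effect of a treatment among individuals with given observed outcomes.

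## 1 Introduction

A patient takes 20 mg of a drug, and her blood pressure stays high. She would like to know what it would have been at 40 mg. A randomized trial gives the distribution of blood pressure at each dose. Her question concerns the joint distribution of the two responses, which the trial does not display.

[Shpitser & Pearl, 2007] characterized the questions of this kind that can be answered from a causal diagram and the set $P_*$ of all experimental distributions. [Correa, Lee, & Bareinboim, 2021] extended the characterization to nested counterfactuals and arbitrary collections of experiments. For the patient the answer is negative. Her query evaluates one mechanism at two inputs, and this pattern, the w-graph of [Avin, Shpitser, & Pearl, 2005], prevents identification even without confounding.

Linear models lie at the other extreme. Experiments reveal their slopes, and every counterfactual can then be computed [Balke & Pearl, 1995], [Cai & Kuroki, 2005]. Shpitser and Pearl ended their paper by asking which properties of linear systems could be abandoned without losing identifiability. One line of work abandons linearity but keeps the property that an individual's observed values reveal their disturbances [Nasr-Esfahany, Alizadeh, & Shah, 2023]. In such models, as in linear ones, two patients with the same record must respond alike to any change of dose.

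Here we abandon the constancy of the slopes, so that patients with the same record may respond in opposite ways. For one equation with exogenous regressors, the distribution of random coefficients is identified by a Cramér–Wold argument [Beran & Hall, 1992], [Beran & Millar, 1994]. For systems this can fail. It does so when two equations with dependent coefficients share a regressor [Masten, 2018], and in the triangular instrumental variable model [Hoderlein, Holzmann, & Meister, 2017]. Marginal effects in nonlinear models show a similar contrast. Their average given a scalar outcome is identified [Hoderlein & Mammen, 2007], while their average given a vector of outcomes generally is not [Kasy, 2022]. To our knowledge, neither problem has a complete solution for arbitrary diagrams with hidden confounders.

In this paper we solve both problems with one criterion. Nonparametric identification fails when a confounded set of variables receives conflicting versions of the same cause. With random slopes, such a conflict is harmless exactly when the recipients matter in the same hypothetical worlds, and reach the query through a common bottleneck by the same paths in each of them. We prove this for any number of worlds and any interventions, with no assumption of normality, densities or moments (Theorem 3). We then show that one random quadratic term restores the nonparametric answer (Theorem 4), and that the criterion remains exact for marginal effects in all smooth models (Theorem 5).

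## 2 Notation and Definitions

A causal diagram $G$ has a finite node set $\mathbf V$, directed edges forming no cycle, and bidirected edges. We fix a topological order, to which the words "earlier" and "later" refer. A model with diagram $G$ assigns each node $v$ the real value $f_v(Pa(v),\mathbf U)$. The exogenous variables $\mathbf U$ are mutually independent and may have any dimension. Two functions may use the same exogenous variable only if their nodes are joined by a bidirected edge.

The *C-components* of a graph are the connected components of its bidirected part [Tian & Pearl, 2002]. The random mechanisms belonging to different C-components of any induced subgraph of $G$ are mutually independent.

The action $do(\mathbf x)$ replaces the functions of $\mathbf X$ by constants, and $Y_{\mathbf x}$ is the resulting value of $Y$. The set $P_*$ consists of the distributions of $\mathbf V$ under all such actions, including the empty one.

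**Definition 1 (identifiability)** *A quantity is identifiable in a class of models with diagram $G$ if any two models in the class that agree on $P_*$ agree on the quantity.*

A model is *heterogeneous linear* if its equations are

$$v=A_v+\sum_{a\in Pa(v)}B_{av}\,a,$$

where $\theta_v=(A_v,(B_{av})_a)$ is an arbitrary measurable function of the exogenous variables of $v$. We write $\theta=(\theta_v)_v$. Ordinary linear models are those in which the slopes $B_{av}$ are constant. Until Section 6, all models are heterogeneous linear.

A *query* is a list $\gamma=(Y^1_{\mathbf x^1},\dots,Y^k_{\mathbf x^k})$ with $Y^j\notin\mathbf X^j$, and $P(\gamma)$ is its joint distribution. We call each index $j$ a *world*. Different worlds may have the same action or the same outcome variable. Since the distribution of any observed set $\mathbf O$ is known, identifying $P(Y_{\mathbf x}\mid\mathbf O)$ is equivalent to identifying the query $(Y_{\mathbf x},\mathbf O)$.

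Let $N_j$ be the set of nodes having a directed path to $Y^j$ that contains no node of $\mathbf X^j$. Paths may consist of a single node. Put

$$N=\bigcup_j N_j,\qquad J(v)=\{j: v\in N_j\}.$$

A *$j$-path* is a directed path within $N_j$. Its *weight* is the product of the slopes on its edges. We write $\tau^j_v$ for the total weight of the $j$-paths from $v$ to $Y^j$. As a polynomial in the slopes, $\tau_v^j$ is nonzero exactly when $j\in J(v)$. Unless stated otherwise, C-components are those of the subgraph induced by $N$.

Every parent of a node in $N_j$ lies in $N_j\cup\mathbf X^j$. For $a$ in this set, $a^j$ denotes the value of $a$ under $do(\mathbf x^j)$.

## 3 Fans and Funnels

We first record when two worlds use the same version of a variable, as the counterfactual graph of [Shpitser & Pearl, 2007] does. The *label* of $a$ in world $j$ is the number $x^j_a$ if $a\in\mathbf X^j$. If $a\in N_j$, it is the formal expression obtained by applying the symbol $f_a$ to the labels of the parents of $a$.

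Equal labels give equal random variables. Conversely, different labels give different polynomials $a^j,a^l$ in $\theta$. This follows by induction, because for $a\in N_j$ the polynomial $a^j$ contains the term $A_a$, and its coefficient of $B_{da}$ is $d^j$.

**Definition 2 (fan)** *For a node $a$ and a C-component $S$, the fan of $a$ in $S$ is $K(a,S)=S\cap(\{a\}\cup Ch(a))$. Its worlds are the members of $\bigcup_{b\in K(a,S)}J(b)$. The fan is conflicted if $a$ has different labels in two of its worlds.*

We consider only nonempty fans, and distinguish them by the pair $(a,S)$. The absence of conflicted fans is the nonparametric condition of [Shpitser & Pearl, 2007], as it applies to a whole joint distribution. The next definition describes the conflicts that linearity can resolve.

**Definition 3 (funnel)** *A node $r$ is an outlet of $v\in N$ if*

- *for each $j\in J(v)$, every $j$-path from $v$ to $Y^j$ contains $r$, and*
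- *the set of $j$-paths from $v$ to $r$ is the same for all $j\in J(v)$.*

*Every node is an outlet of itself. Let $r(v)$ be the latest outlet of $v$. The $j$-paths from $v$ to $r(v)$, for $j\in J(v)$, are the funnel paths of $v$. The type of $v$ is the pair $(J(v),r(v))$.*

**Definition 4 (split fan)** *A fan is split if it is conflicted and contains nodes of two different types.*

We will show that split fans are the only obstacle to identification. As an example, take the diagram with edges $X\to M_1\to Y$, $X\to M_2\to Y$ and $M_1\leftrightarrow M_2$. In each query of Figure 1 the fan $\{M_1,M_2\}$ of $X$ is conflicted, and all other fans are singletons.

| Query | Types of $M_1$ and $M_2$ | Identifiable |
|---|---|---|
| $(Y_x,\ Y,\ X)$ | equal | yes |
| $(Y_x,\ Y,\ X,\ M_1)$ | different | no |
| $(Y_x,\ Y_{x'},\ Y_{M_1=0,M_2=0})$ | equal | yes |
| $(Y_x,\ Y_{x',M_1=0})$ | different | no |

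Figure 1: Four queries, with $x\neq x'$. All are identifiable with constant slopes, and none is identifiable nonparametrically.

Split fans can be found in polynomial time. Labels are compared in topological order. To test whether $r$ is an outlet of $v$, we check that it separates $v$ from $Y^j$ in each relevant $N_j$, and that the same nodes lie between $v$ and $r$ in each.

We need two facts about funnels. The first says that they are nested.

**Lemma 1** *If $f$ lies on a funnel path of $v$, then $J(v)\subseteq J(f)$. Moreover, for $j\in J(v)$, every $j$-path from $f$ to $r(v)$ contains $r(f)$.*

*Proof:* A funnel path of $v$ is a $j$-path for every $j\in J(v)$, which gives the first claim. For such $j$, every $j$-path from $f$ to $Y^j$ contains both $r(v)$ and $r(f)$. It therefore suffices to show that $r(f)$ is not later than $r(v)$.

Suppose it is. Then every $j$-path from $r(v)$ to $Y^j$ contains $r(f)$. The $j$-paths from $r(v)$ to $r(f)$ are exactly the final segments, starting at $r(v)$, of the funnel paths of $f$, so they do not depend on $j\in J(v)$. Hence $r(f)$ is an outlet of $v$ later than $r(v)$, a contradiction. □

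The second fact gives types an algebraic meaning.

**Lemma 2** *If $b,b'\in N$ have different types, then for some worlds $j,l$ the polynomial $\Delta_{jl}=\tau^j_b\tau^l_{b'}-\tau^l_b\tau^j_{b'}$ is nonzero.*

*Proof:* Suppose $b\ne b'$ and all $\Delta_{jl}$ vanish. If $j\in J(b)\setminus J(b')$ and $l\in J(b')$, then $\Delta_{jl}\neq0$. By symmetry, $J(b)=J(b')$. Call this set $J$.

For $j\in J$, let $s_j$ be the earliest node lying on all $j$-paths from $b$ or $b'$ to $Y^j$. Let $\alpha_j$ and $\alpha'_j$ be the total weights of the $j$-paths from $b$ and from $b'$ to $s_j$. Then $\tau^j_b=\alpha_j\tau^j_{s_j}$ and $\tau^j_{b'}=\alpha'_j\tau^j_{s_j}$, so

$$\alpha_j\alpha'_l=\alpha_l\alpha'_j\qquad(j,l\in J).$$

We claim that $\alpha_j$ and $\alpha_j'$ are coprime. If $s_j\in\{b,b'\}$, one of them equals 1. Otherwise, Menger's theorem gives $j$-paths $\pi$ from $b$ and $\pi'$ from $b'$ that end at $s_j$ and share no other node. Let $h$ be a common factor, and set all slopes outside $\pi\cup\pi'$ to zero. Then $h$ divides the weights of $\pi$ and $\pi'$, which are coprime monomials. So $h$ has a nonzero constant term. Now give $B_{uv}$ a positive degree, namely the position of $v$ in the topological order minus that of $u$. The polynomial $\alpha_j$ is homogeneous in this grading, and hence so is its factor $h$. Thus $h$ is constant.

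It follows that $\alpha_j$ and $\alpha_l$ are proportional. Their nonzero coefficients all equal 1, so $\alpha_j=\alpha_l$, and then $\alpha'_j=\alpha'_l$. A path from a given node is determined by its weight monomial. Hence $s_j=s$ does not depend on $j$, and $s$ is an outlet of both $b$ and $b'$. Whether a node later than $s$ is an outlet of either depends only on the $j$-paths out of $s$, for $j\in J$. Therefore $r(b)=r(b')$, and the types agree. □

## 4 Identification of Counterfactual Queries

Our plan is to experiment on each C-component separately and then reconnect the components. The inputs we would like to supply are themselves random, and the following lemma lets us use fixed inputs in their place.

**Lemma 3 (closing lemma)** *Let $T(y)\in\mathbb R^n$ and $\Xi(y)\in\mathbb C$ be random continuous functions of $y\in\mathbb R^n$. Suppose that $T_i$ depends only on $y_1,\dots,y_{i-1}$, and that $\mathbb E\sup_y|\Xi(y)|<\infty$. If $\hat y$ is the unique solution of $y=T(y)$, then*

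$$\mathbb E\,\Xi(\hat y)=\lim_{\varepsilon\to0}\sum_{y\in\varepsilon\mathbb Z^n}\mathbb E\big[\Xi(y)\,\mathbf 1\{T(y)\in y+[0,\varepsilon)^n\}\big].\tag{1}$$

*Proof:* In each realization, exactly one grid point makes the indicator nonzero. Its coordinates are given successively by $y_i=\varepsilon\lfloor T_i(y)/\varepsilon\rfloor$. By continuity and induction on $i$, this point converges to $\hat y$. The result follows by dominated convergence. □

A *wire* is a fan $w=K(a,S)$ with $a\notin S$. Its *tail* is $a_w=a$, and its edges are those from $a$ to its members. Given a number for each wire, the *open system* runs every C-component $S$ under the action that sets each outside parent $a$ to the number on $K(a,S)$. Different components may thus receive different values of $a$. The components are independent, so the joint distribution of the open system is a product of marginals of distributions in $P_*$. This fact does not use linearity.

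We classify edges and nodes as follows.

- An edge $a\to b$ with $b\in S$ is *conflicted* if $K(a,S)$ is conflicted, and *plain* otherwise. A conflicted edge is *internal* if $a\in S$. Every other conflicted edge belongs to a conflicted wire.
- A node $v\in N$ is *steady* if it has the same label in all worlds of $J(v)$, and *varying* otherwise.
- The varying nodes of one type form a *group*, and each steady node is a group by itself.
- For varying $v$, put $\rho(v)=r(v)$ and let $\kappa_v$ be the total weight of its funnel paths. For steady $v$, put $\rho(v)=v$ and $\kappa_v=1$.

For the rest of this section, assume that no fan is split.

**Lemma 4**

*(a) The members of a conflicted fan are varying and lie in one group.*

*(b) If $a\to b$ is a plain edge within a C-component, then $a$ is steady and $J(b)\subseteq J(a)$.*

*(c) On a funnel path of a varying node, all nodes are varying and all edges are conflicted.*

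*(d) We have $\rho(\rho(v))=\rho(v)$, and no internal edge leaves a node $q$ with $\rho(q)=q$.*

*Proof:* (a) The members of a conflicted fan $K(a,S)$ have one type, and hence one set of worlds. The label of $a$ varies on this set, and so do the labels of its children in the fan.

(b) The node $a$ has a single label on $J(a)\cup J(b)$. This label is not a number, since $J(a)$ is nonempty.

(c) Suppose the labels of $v$ differ in $j,l\in J(v)$. A funnel path of $v$ is both a $j$-path and an $l$-path, so the labels differ in these two worlds at each of its nodes.

(d) The first claim follows from (c) and Lemma 1 with $f=r(v)$. An internal edge $q\to c$ gives $\rho(q)=\rho(c)$ by (a), and $\rho(c)$ is later than $q$. □

We may therefore write $J(\Gamma)$ and $\rho(\Gamma)$ for a group $\Gamma$, and $J(w)$ and $\rho(w)$ for a conflicted wire $w$.

Let $z$ be the numbers on the plain wires, $p$ those on the conflicted wires, and $v(z,p)$ the value of $v$ in the open system. By (a), all edges into a steady node are plain. By (b), its parents within its C-component are steady. So steady nodes do not depend on $p$. Let $e_v(z)$ be $A_v$ plus the contributions of the plain edges into $v$, which by (b) do not depend on $p$ either. Then

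$$v(z,p)=e_v(z)+\sum_{\text{conflicted }w\ni v}B_{a_wv}\,p_w+\sum_{\text{internal }a\to v}B_{av}\,a(z,p).\tag{2}$$

For $\lambda\in\mathbb R^N$, define $\mu_v=\lambda_v+\sum_{\text{internal }v\to c}B_{vc}\mu_c$ by backward recursion. For each group $\Gamma$ and conflicted wire $w$, put

$$L_\Gamma(\lambda,z)=\sum_{v\in\Gamma}\mu_v\,e_v(z),\qquad m_w(\lambda)=\sum_{b\in w}B_{a_wb}\,\mu_b .$$

These are the quantities that we will measure. To combine them, we define polynomials in formal variables $L=(L_\Gamma)$ and $m=(m_w)$:

$$Q^j(u,g;m)=\mathbf 1\{u=g\}+\sum_{w:\ a_w=u,\ j\in J(w)}m_w\,Q^j(\rho(w),g;m),$$

$$H^j_g(L,m)=\sum_{\Gamma:\ j\in J(\Gamma)}L_\Gamma\,Q^j(\rho(\Gamma),g;m)+\sum_{w:\ a_w\in\mathbf X^j,\ j\in J(w)}x^j_{a_w}\,m_w\,Q^j(\rho(w),g;m).$$

Here $w$ ranges over conflicted wires. The recursion ends because $\rho(w)$ is later than $a_w$. The resulting algorithm, **HID**, is shown in Figure 2.

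> function **HID**$(G,\gamma)$
>
> INPUT: a causal diagram $G$ and a query $\gamma$
>
> OUTPUT: the characteristic function of $P(\gamma)$ at $\omega\in\mathbb R^k$ in terms of $P_*$, or **FAIL**
>
> 1. If some fan is split, return **FAIL**.
> 2. For $y=(\lambda,z)$, write $L=L(\lambda,z)$ and $m=m(\lambda)$.
> 3. For each $v\in N$, choose $j\in J(v)$ and let $T_v(y)=Q^j(v,\rho(v);m)$.
> 4. For each plain wire $w$, choose one of its worlds $j$. Let $T_w(y)=x^j_{a_w}$ if $a_w\in\mathbf X^j$, and $T_w(y)=H^j_{a_w}(L,m)$ otherwise.
> 5. Let $\Xi(y)=\exp\big(\mathrm i\sum_j\omega_jH^j_{Y^j}(L,m)\big)$.
> 6. Return the right side of (1), evaluating its terms by Lemma 5.

Figure 2: Identification in heterogeneous linear models.

Consider the third query of Figure 1. Its groups are $\{M_1,M_2\}$ and $\{Y\}$. Experiments do not reveal the joint distribution of the four coefficients of $M_1$ and $M_2$. For fixed $\lambda$, however, varying $X$ reveals the joint distribution of the intercept and slope of $\lambda_1M_1+\lambda_2M_2$. Line 3 sets $\lambda_i$ to the random slope $B_{M_iY}$, which gives the only combination that the query uses.

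Soundness rests on two lemmas. The first applies the Cramér–Wold argument to all groups at once.

**Lemma 5** *For every fixed $\lambda$ and $z$, the joint distribution of $(L(\lambda,z),m(\lambda))$ is determined by $P_*$.*

*Proof:* Internal edges join nodes of the same group. Multiplying (2) by $\mu_v$ and summing over $v\in\Gamma$ therefore gives

$$\sum_{v\in\Gamma}\lambda_v\,v(z,p)=L_\Gamma+\sum_{\text{conflicted }w\subseteq\Gamma}m_w\,p_w .$$

The joint distribution of the left sides is known for every $p$. So we know the characteristic function of $(L,m)$ at every point $\big((s_\Gamma)_\Gamma,(s_{\Gamma(w)}p_w)_w\big)$, where $\Gamma(w)$ is the group containing $w$. These points include all those at which every $s_\Gamma$ is nonzero. Continuity determines the remaining values. □

The second lemma shows that these measurements suffice. Define the random vectors

$$\hat\lambda_v=\kappa_v-\sum_{\text{internal }v\to c}B_{vc}\kappa_c,\qquad \hat z_w=(a_w)^j,$$

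where $j$ is any world of the plain wire $w$. At $\lambda=\hat\lambda$ we have $\mu=\kappa$. Write $\hat L=L(\hat\lambda,\hat z)$ and $\hat m=m(\hat\lambda)$.

**Lemma 6**

*(a) If $j\in J(v)$, then $\hat\lambda_v=Q^j(v,\rho(v);\hat m)$.*

*(b) If $g=Y^j$, or if $g\in N_j$ has a plain edge into $N_j$, then $g^j=H^j_g(\hat L,\hat m)$.*

*Proof:* Call a $j$-path from $u$ *regular* if it first runs to $\rho(u)$, and then, zero or more times, follows an edge of a conflicted wire to a node $b$ and a funnel path of $b$. A path has at most one such decomposition. Since $\hat m_w=\sum_{b\in w}B_{a_wb}\kappa_b$, expanding the recursion for $Q^j$ shows that, for $u\in N_j$,

$$\kappa_u\,Q^j(\rho(u),g;\hat m)=\text{total weight of the regular $j$-paths from $u$ to $g$}.\tag{3}$$

All edges of a regular path are conflicted, by Lemma 4(c). Conversely, a $j$-path of conflicted edges is regular if it contains $\rho(b)$ for each of its nodes $b$. Indeed, by Lemma 4(d), whenever it continues beyond $\rho(b)$ it must do so along a wire.

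(a) If $\rho(v)=v$, both sides equal 1. Otherwise, sort the funnel paths of $v$ by their first edge. Those beginning with an internal edge $v\to c$ have total weight $B_{vc}\kappa_c$, since $c$ has the type of $v$. So $\hat\lambda_v$ is the total weight of the others. Each of these begins with an edge of a conflicted wire, and its remainder is regular by Lemmas 1 and 4(c). Applying (3) to the remainders gives $Q^j(v,\rho(v);\hat m)$.

(b) By Lemma 4(b) and induction, a steady node $v$ takes the value $v^j$ in the open system at $\hat z$, for every $j\in J(v)$. Hence, for every $v\in N_j$,

$$v^j=e_v(\hat z)+\sum_{\text{conflicted }a\to v}B_{av}\,a^j .$$

If $a\in\mathbf X^j$ in this sum, the edge belongs to a wire, since an internal edge would give $J(a)=J(v)$. Let $W(v)$ be the total weight of the $j$-paths of conflicted edges from $v$ to $g$. Repeated substitution gives

$$g^j=\sum_{v\in N_j}e_v(\hat z)\,W(v)+\sum_{w:\ a_w\in\mathbf X^j,\ j\in J(w)}x^j_{a_w}\sum_{b\in w}B_{a_wb}\,W(b),\tag{4}$$

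where $w$ ranges over conflicted wires.

We claim that every path counted by $W(v)$ is regular. Let $b$ be a varying node on it. If $g\neq Y^j$, extend the path to $Y^j$, starting with a plain edge out of $g$. The resulting $j$-path contains $r(b)$, and its segment from $b$ to $r(b)$ has no plain edge by Lemma 4(c). So $r(b)$ occurs at or before $g$, which proves the claim.

By (3), $W(v)=\kappa_vQ^j(\rho(v),g;\hat m)$. Collecting the terms of (4) by groups and wires gives $H^j_g(\hat L,\hat m)$. □

**Theorem 1** *If **HID** succeeds, it returns the characteristic function of $P(\gamma)$.*

*Proof:* List first the coordinates $\lambda_v$, in reverse topological order, and then the coordinates $z_w$, in topological order of their tails. We check the hypothesis of Lemma 3 for this ordering.

The function $T_v$ involves only those $m_w$ whose tail is $v$ or later, and $m_w$ involves only those $\lambda_c$ with $c$ later than $a_w$. The function $T_w$ involves $z$ only through groups $\Gamma$ with $\rho(\Gamma)$ no later than $a_w$. For such a group, $L_\Gamma$ involves only plain wires with tails earlier than $a_w$. So each coordinate of $T$ depends only on preceding coordinates. All the functions are continuous, and $|\Xi|=1$.

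By Lemma 6, $\hat y=(\hat\lambda,\hat z)$ solves $y=T(y)$, and $\Xi(\hat y)=\exp(\mathrm i\sum_j\omega_jY^j_{\mathbf x^j})$. For fixed $y$, both $T(y)$ and $\Xi(y)$ are known functions of $(L,m)$. By Lemma 5, every term of (1) is determined by $P_*$. □

## 5 Completeness

To show that a split fan prevents identification, we find a differential equation in $\theta$ that is satisfied by every smooth function of a single experiment's outcome, but not by some function of the query. The first lemma turns any such equation into a pair of models. Its use of random signs along a bidirected path adapts the parity construction of [Shpitser & Pearl, 2007].

**Lemma 7** *Let the mechanism of each node $v$ be specified by a real vector $\theta_v$. Let $v_0\leftrightarrow\dots\leftrightarrow v_n$ be a bidirected path of distinct nodes, with $n\ge0$. Let*

$$\mathcal D=\sum_h\mathcal D_{h,0}\cdots\mathcal D_{h,n}$$

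*be a finite sum, where $\mathcal D_{h,i}$ is a linear differential operator in $\theta_{v_i}$ that annihilates constants and has real polynomial coefficients in $\theta_{v_i}$. Let $\Psi$ be a polynomial in $\theta$ times $e^{\mathrm i\Phi}$, with $\Phi$ a real polynomial, and suppose $\mathcal D\Psi\not\equiv0$.*

*Then there are two models with diagram $G$ that disagree on $\mathbb E\Psi$, but agree on $\mathbb EF$ for every bounded $C^\infty$ function $F$ with $\mathcal DF=0$. In both, $\theta$ has a smooth positive density and moments of all orders.*

*Proof:* Choose smooth, compactly supported probability densities $\psi_v$, concentrated near a point where $\mathcal D\Psi\neq0$, so that $\int\mathcal D\Psi\prod_v\psi_v\neq0$. Let $q_v$ be the mixture of $\psi_v$ with a standard Gaussian density of weight $\epsilon>0$. Define

$$I(F)=\int\mathcal DF\ \prod_{i}\psi_{v_i}\prod_{v\text{ off the path}}q_v\ d\theta .$$

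For small $\epsilon$ we have $I(\Psi)\neq0$. In the first model, the $\theta_v$ are independent with densities $q_v$.

Let $\nu_{h,i}=\mathcal D_{h,i}^*\psi_{v_i}$, where the star denotes the formal adjoint. This function has compact support, and it integrates to zero because $\mathcal D_{h,i}1=0$. For $1\le i\le n$, place independent uniform signs $\sigma_{h,i}$ on the edge $v_{i-1}\leftrightarrow v_i$, and put $\sigma_{h,0}=\sigma_{h,n+1}=1$. In the second model, the $\theta_v$ are independent given the signs. Nodes off the path keep the density $q_v$, and $\theta_{v_i}$ has the conditional density

$$q_{v_i}+\delta\sum_h\sigma_{h,i}\,\sigma_{h,i+1}\,\nu_{h,i}.$$

For small $\delta>0$, this is a positive probability density. It uses only the signs on edges at $v_i$, so the model has diagram $G$.

Expand the product of these densities and average over the signs. A term survives only if adjacent nodes make the same choice, either both taking $q$ or both taking the same $h$. The joint density on the path is therefore

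$$\prod_iq_{v_i}+\delta^{n+1}\sum_h\prod_i\nu_{h,i}.$$

Integrating by parts in the path variables, the two models differ in $\mathbb EF$ by $\delta^{n+1}I(F)$. This is zero when $\mathcal DF=0$, and nonzero for $F=\Psi$. □

We now find the equation. Write $\partial_v=\partial/\partial A_v$. For a fixed node $a$, define

$$D_b=\frac{\partial}{\partial B_{ab}}\quad\text{for }b\in Ch(a),\qquad D_a=A_a\partial_a+\sum_{d\in Pa(a)}B_{da}\frac{\partial}{\partial B_{da}} .$$

Given distinct $b,b'\in\{a\}\cup Ch(a)$, named so that $b\neq a$, put

$$\Omega=\begin{cases}\partial_{b'}D_b-\partial_bD_{b'}&\text{if }b'\neq a,\\[2pt] \partial_a\,(\partial_aD_b-\partial_bD_a-\partial_b)&\text{if }b'=a.\end{cases}$$

The first case is the ultrahyperbolic operator of integral geometry [John, 1938].

**Lemma 8** *If $F(\theta)$ is a $C^\infty$ function of the values of $\mathbf V$ under a single action, then $\Omega F=0$.*

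*Proof:* Let $\bar a$ be the value of $a$ under the action. The chain rule gives $D_cF=\bar a\,\partial_cF$ for each $c\in\{a\}\cup Ch(a)$, both sides being zero if the action fixes $c$. The value $\bar a$ does not depend on the intercept of any child of $a$. If $b'\neq a$, both terms of $\Omega F$ therefore equal $\bar a\,\partial_b\partial_{b'}F$, and they cancel.

Now let $b'=a$. If the action fixes $a$, then $F$ does not depend on $\theta_a$, and every term of $\Omega F$ vanishes. Otherwise $\partial_a\bar a=1$, and

$$\partial_aD_bF=\partial_bF+\bar a\,\partial_a\partial_bF=\partial_bF+\partial_bD_aF.\qquad\square$$

Intuitively, the equation says that in any one experiment, all members of a fan deal with the same value of $a$. A query with a split fan violates it.

**Theorem 2** *If **HID** fails, $P(\gamma)$ is not identifiable, even among heterogeneous linear models whose coefficients have a smooth positive density and moments of all orders.*

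*Proof:* Let $K=K(a,S)$ be split. For each world $j$ of $K$, the vector $(\tau^j_b)_{b\in K}$ is nonzero. Consider two equivalence relations on these worlds: giving $a$ the same label, and having proportional vectors over the field of rational functions. The first has at least two classes because $K$ is conflicted. The second has at least two by Lemma 2.

Some pair of worlds is related by neither. Otherwise, any two worlds with different labels would have proportional vectors. Every world differs in label from one of a fixed such pair, so all the vectors would be proportional. We may thus fix worlds $j_0,l_0$ and distinct $b,b'\in K$, with $b\neq a$, such that

$$a^{j_0}\neq a^{l_0}\quad\text{and}\quad\Delta_{j_0l_0}\neq0\tag{5}$$

as polynomials.

Join $b=v_0$ to $b'=v_n$ by a bidirected path of distinct nodes in $S$, and let

$$\mathcal D=\partial_{v_1}\cdots\partial_{v_{n-1}}\Omega .$$

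This operator has the form required by Lemma 7. When $b'=a$, we see this by writing $\Omega=\partial_a^2\cdot D_b-\partial_a(D_a+1)\cdot\partial_b$. By Lemma 8, $\mathcal D$ annihilates $\exp(\mathrm i\,s\cdot\mathbf V_{\mathbf x})$ for every vector $s$ and every action.

Let $\Phi=\sum_j\omega_jY^j_{\mathbf x^j}$. For $v\in N$ and $c\in K$, differentiation gives

$$\xi_v:=\partial_v\Phi=\sum_j\omega_j\tau^j_v,\qquad D_c\Phi=\sum_{j\in J(c)}\omega_j\tau^j_c\,a^j .$$

Each $\xi_v$ is a nonzero polynomial. The function $e^{-\mathrm i\Phi}\mathcal De^{\mathrm i\Phi}$ is a polynomial in $(\theta,\omega)$. Since $\Phi$ is linear in $\omega$, its part of highest degree in $\omega$ arises when every derivative falls on the exponential. This part is a power of $\mathrm i$, times a product of factors $\xi_v$ with $v\in S$, times

$$\xi_{b'}D_b\Phi-\xi_bD_{b'}\Phi=\sum_{j<l}\omega_j\omega_l\,(a^j-a^l)\,\Delta_{jl},$$

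where the sum is over worlds of $K$. By (5), it is nonzero.

Choose $\omega$ so that $\mathcal De^{\mathrm i\Phi}\not\equiv0$. Lemma 7 gives two models that agree on $P_*$ and disagree on the characteristic function of $\gamma$ at $\omega$. □

Together, Theorems 1 and 2 give our main result.

**Theorem 3** *For every diagram $G$ and query $\gamma$, the distribution $P(\gamma)$ is identifiable in heterogeneous linear models if and only if no fan is split.*

In particular, we can say exactly when constant slopes can be abandoned at no cost.

**Corollary 1** *Every query is identifiable in heterogeneous linear models with diagram $G$ if and only if no C-component of $G$ contains a node and one of its children, or two children of one node. In that case the distribution of $\theta$ is identifiable, and so is that of any collection of nested or path-specific counterfactuals.*

*Proof:* Consider the query that lists each $v$ with all its parents set to 0, and also with each parent in turn set to 1 and the rest to 0. This query is an invertible linear function of $\theta$, so its distribution determines that of all counterfactuals. Here $N=\mathbf V$, different nodes have disjoint sets $J(v)$, and every fan $K(a,S)$ containing a child of $a$ is conflicted. So a fan is split exactly when it has at least two members. □

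The condition holds in every diagram without bidirected edges, and also in many confounded ones, such as the front-door diagram.

## 6 Nonlinear Models

We now ask how much depends on linearity itself. For finite changes of treatment, everything gained over the nonparametric theory does.

**Theorem 4** *If no fan is conflicted, $P(\gamma)$ is identifiable among all models whose mechanisms are continuous in the parents. If some fan is conflicted, $P(\gamma)$ is not identifiable among heterogeneous linear models in which one equation may have one additional term $Ca^2$, with $a$ a parent and $C$ random.*

*Proof:* The first statement is a continuous version of the identification result of [Shpitser & Pearl, 2007]. All edges are plain and all nodes are steady. In the open system, feed each wire the label of its tail if that label is a number, and the value of its tail otherwise. By Lemma 4(b) and induction, each $v$ then takes the value $v^j$ for all $j\in J(v)$. Lemma 3 identifies the resulting distribution.

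For the second statement, Theorem 2 lets us assume that no fan is split. By Lemma 4(a), some node $b$ is varying. So some parent $a$ of $b$ has different labels in two worlds of $J(b)$. Add $Ca^2$ to the equation of $b$, and let $\mathcal D=\partial_b\,\partial_C-D_b^2$, where $\partial_C=\partial/\partial C$. For a function $F$ of a single experiment's outcome, both terms of $\mathcal DF$ equal $\bar a^2\partial_b^2F$, so $\mathcal DF=0$. On the other hand, $\Phi=\sum_j\omega_jY^j_{\mathbf x^j}$ is affine in the coefficients of $b$, and

$$\mathcal De^{\mathrm i\Phi}=-e^{\mathrm i\Phi}\sum_{j<l,\ \ j,l\in J(b)}\omega_j\omega_l\,\tau^j_b\tau^l_b\,(a^j-a^l)^2\not\equiv0 .$$

Lemma 7, with $n=0$, completes the proof. □

For infinitesimal changes, by contrast, linearity is unnecessary. Call a model *smooth* if each $f_v$ is continuously differentiable in the parents, and the supremum of its gradient norm over parent values has moments of all orders. No monotonicity or invertibility is assumed. An individual's *marginal effect* of $X$ on $Y$ is

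$$\dot Y=\frac{\partial Y_x}{\partial x}\Big|_{x=X}.$$

**Theorem 5** *Let $\mathbf O\subseteq\mathbf V$ contain the distinct nodes $X$ and $Y$. Then $\mathbb E[\dot Y\mid\mathbf O]$ is identifiable in smooth models if and only if the query $(Y_x,\mathbf O)$ has no split fan.*

*Proof:* The query has one world, denoted $*$, for $Y_x$, and one world without intervention for each member of $\mathbf O$. We call the latter *actual*. The set $N$ consists of $\mathbf O$ and its ancestors. The varying nodes are those, other than $X$, on directed paths from $X$ to $Y$. All edges of these paths are conflicted.

*Sufficiency.* We first show that edges within $N$ can leave a group $\Gamma$ only from $\rho(\Gamma)$. Let $v$ be varying with $r(v)\neq v$, and let $c\in N$ be a child of $v$. The edge $v\to c$ is a $j$-path for some actual world $j$, so it begins a funnel path of $v$. Hence $c$ is varying and $J(v)\subseteq J(c)$. The reverse inclusion holds because $*\in J(v)$ and the actual worlds have no interventions. It follows that $r(v)$ is an outlet of $c$, and Lemma 1 gives $r(c)=r(v)$. So $c$ is in the group of $v$.

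If $q$ is varying and $\rho(q)=q$, all edges from $q$ into $N$ belong to wires, by Lemma 4(b) and (d). Since $X$ is steady, its conflicted edges also belong to wires, by Lemma 4(a).

Keep open the wires whose tail is $X$ or such a node $q$, and feed them numbers $y$. Reconnect every other wire to its tail. Let $R(y)$ be the resulting vector of values of all nodes $v$ with $\rho(v)=v$. These include $\mathbf O$ and the tails of the open wires. By Lemma 3, $P_*$ determines the distribution of $R(y)$ for each $y$.

For an open conflicted wire $w$, the input $y_w$ affects only the group containing $w$. It therefore affects only the coordinate $R_{\rho(w)}$ of $R$. Put $d_w(y)=\partial R_{\rho(w)}/\partial y_w$.

A *chain* is a sequence $w_1,\dots,w_n$ of open conflicted wires with $a_{w_1}=X$, $a_{w_{i+1}}=\rho(w_i)$ and $\rho(w_n)=Y$. Let $\hat y$ solve $y_w=R_{a_w}(y)$ for all open wires, so that at $\hat y$ every node has its actual value. Sorting the directed paths from $X$ to $Y$ by the open wires they use, the chain rule gives

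$$\dot Y=\sum_{\text{chains}}\ \prod_{i}d_{w_i}(\hat y).$$

The wires of one chain affect different coordinates of $R$. Differentiating under the expectation, as the moment assumption permits, we obtain

$$\frac{\partial^n}{\partial y_{w_1}\cdots\partial y_{w_n}}\,\mathbb E\,e^{\mathrm is\cdot R(y)}=\Big(\prod_i\mathrm i\,s_{\rho(w_i)}\Big)\,\mathbb E\Big[e^{\mathrm is\cdot R(y)}\prod_id_{w_i}(y)\Big].$$

For a single equation, this is the identity of [Hoderlein & Mammen, 2007] in Fourier form. It determines the last expectation when all coordinates of $s$ are nonzero, and then for all $s$ by continuity. So $P_*$ determines the signed measure $\mathbb E\big[\prod_id_{w_i}(y)\,\mathbf 1\{R(y)\in\cdot\}\big]$.

Apply Lemma 3 with $T_w=R_{a_w}$ and $\Xi=e^{\mathrm i\omega\cdot R_{\mathbf O}}\prod_id_{w_i}$, and sum over chains. This identifies $\mathbb E[\dot Ye^{\mathrm i\omega\cdot\mathbf O}]$ for all $\omega$, and hence $\mathbb E[\dot Y\mid\mathbf O]$ almost surely.

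*Necessity.* Take $a,b,b',j_0,l_0$ and $\mathcal D$ from the proof of Theorem 2. The actual worlds all give $a$ the same label. So we may assume that $j_0=*$, that $l_0$ is actual, and that $a$ is $X$ or a descendant of $X$. Let $\beta\neq0$ be the total weight of the directed paths from $X$ to $a$.

In a heterogeneous linear model, $\dot Y$ is the total weight of the directed paths from $X$ to $Y$. It involves no intercept, and $D_c\dot Y=\beta\,\tau^*_c$ for $c\in\{b,b'\}$. When $c=a=X$, both sides of this identity are zero.

Let $F=e^{\mathrm i\omega\cdot\mathbf O}$. Then $\mathcal DF=0$ and $\partial_vF=\mathrm i\,\xi_vF$, where now $\xi_v=\sum_{l\text{ actual}}\omega_l\tau^l_v$. This polynomial is nonzero for every $v\in N$. By the product rule, $\mathcal D(\dot YF)$ is a power of $\mathrm i$, times a product of factors $\xi_v$, times

$$\beta\,(\tau^*_b\xi_{b'}-\tau^*_{b'}\xi_b)\,F=\beta\,F\sum_{l\text{ actual}}\omega_l\,\Delta_{*l}.$$

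By (5), this is not identically zero. Lemma 7 gives two models that agree on $P_*$ and disagree on $\mathbb E[\dot YF]$ for some $\omega$. Their slopes have moments of all orders, so both are smooth. □

For the diagram of Figure 1, Theorem 5 says that experiments determine the average marginal effect among patients with a given dose and outcome, whatever the smooth mechanisms. They do not determine it once we also condition on $M_1$.

## 7 Conclusions

Linear systems combine two assumptions: each individual responds linearly, and all individuals respond alike. We have determined what counterfactual identification owes to each. Dropping the second loses exactly the queries with a split fan, and in the diagrams of Corollary 1 it loses nothing. Dropping the first as well, even by one quadratic term, returns us to the nonparametric criterion for finite changes. For marginal effects given observed evidence, split fans remain the only obstacle in all smooth models.

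Several questions remain open. Our formulas are exact, but they use interventions over unbounded ranges and Fourier inversion, and we have not studied estimation from finite samples. Theorem 3 concerns whole joint distributions, so a particular event, or a conditional distribution given counterfactual evidence, may be identifiable despite a split fan. It would also be useful to characterize individual nested queries in diagrams not covered by Corollary 1.

## References

[Avin, Shpitser, & Pearl, 2005] Avin, C.; Shpitser, I.; and Pearl, J. Identifiability of path-specific effects. In *IJCAI*.

[Balke & Pearl, 1995] Balke, A., and Pearl, J. Counterfactuals and policy analysis in structural models. In *UAI*.

[Beran & Hall, 1992] Beran, R., and Hall, P. Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics* 20.

[Beran & Millar, 1994] Beran, R., and Millar, P. W. Minimum distance estimation in random coefficient regression models. *Annals of Statistics* 22.

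[Cai & Kuroki, 2005] Cai, Z., and Kuroki, M. Counterfactual reasoning in linear structural equation models. In *UAI*. arXiv:1207.1376.

[Correa, Lee, & Bareinboim, 2021] Correa, J. D.; Lee, S.; and Bareinboim, E. Nested counterfactual identification from arbitrary surrogate experiments. In *NeurIPS*. arXiv:2107.03190.

[Hoderlein, Holzmann, & Meister, 2017] Hoderlein, S.; Holzmann, H.; and Meister, A. The triangular model with random coefficients. *Journal of Econometrics* 201.

[Hoderlein & Mammen, 2007] Hoderlein, S., and Mammen, E. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75:1513–1518.

[John, 1938] John, F. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal* 4.

[Kasy, 2022] Kasy, M. Who wins, who loses? Identification of conditional causal effects, and the welfare impact of changing wages. *Journal of Econometrics* 226.

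[Masten, 2018] Masten, M. A. Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85.

[Nasr-Esfahany, Alizadeh, & Shah, 2023] Nasr-Esfahany, A.; Alizadeh, M.; and Shah, D. Counterfactual identifiability of bijective causal models. In *ICML*.

[Shpitser & Pearl, 2007] Shpitser, I., and Pearl, J. What counterfactuals can be tested. In *UAI*. arXiv:1206.5294.

[Tian & Pearl, 2002] Tian, J., and Pearl, J. A general identification condition for causal effects. In *AAAI*.
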